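# A Short Completeness Proof for the Refinement of Reduced Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A refinement operator for reduced sentences is complete if it generates all of them from the empty sentence. Van der Laag showed that Shapiro's operator $\rho_0$ lacks this property, and repaired it with two operators, $\rho_r$ and $\rho_p$. We give one short proof that both are complete refinement operators, for any first order language with finitely many predicate and function symbols and with Reynolds' measure of size. The proof keeps van der Laag's descent on size, but directs it by a single rule: erase a shortest literal or term that is not a singleton variable. It needs no inverse reduction algorithm, no search for literals that are most general with respect to a sentence, and no separate argument for $\rho_p$. We also prove in a few lines that $\rho_0$ is incomplete whenever the language has a binary predicate symbol or three unary ones.

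## 1 Introduction.

### 1.1 Motivation.

In Shapiro's model inference [8], a refuted hypothesis is replaced by weaker ones, which are supplied by a refinement operator. Plotkin [6] showed that each class of sentences equivalent under subsumption has a single reduced member. It is therefore natural to ask for an operator that produces reduced sentences only, and misses none.

Shapiro proposed $\rho_0$ for this purpose. Van der Laag [1] found a reduced sentence that $\rho_0$ does not reach, and Niblett [4] also argued that a natural complete operator cannot avoid non-reduced sentences. Laird's operator [3] is complete, but admits such sentences as hypotheses. The remedy in [1] is to use them only inside a refinement: one may pass to an equivalent sentence before taking a step. The resulting operator $\rho_r$ is complete [1, Theorem 3], and so is its restriction $\rho_p$ [1, Section 6.4]. Later treatments [2, 5] develop this construction further, for chains between two given sentences in a bounded search space. That is a different question, and we do not consider it here.

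The argument in [1] has three parts.

1. An inverse reduction algorithm lists the equivalent sentences.
2. A descent from the target sentence searches for a literal that is most general with respect to the remaining ones, and undoes a substitution if the search fails.
3. A second argument reroutes the resulting chains so that they use $\rho_p$ only.

We replace the search in the second part by an extremal choice. This choice always gives a step of $\rho_p$, so the third part disappears. The first part is not needed either, because computability follows from the bound on size.

The plan of alternately undoing a step and reducing is van der Laag's. So is the observation that one can undo a repeated variable, a most general term or a most general literal; for single atoms this kind of decomposition goes back to Reynolds [7]. What we add is the rule that selects the step, and the economy that results from it. The only earlier result we use is Plotkin's theorem, stated in section 2.2.

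Sections 2 and 3 contain the definitions and check that the operators increase size. Section 4 treats the incompleteness of $\rho_0$. The completeness proof is in section 5, and does not depend on section 4.

### 1.2 Notation.

We fix a first order language $\mathcal{L}$ with finitely many predicate and function symbols. Constants are 0-place function symbols. A *sentence* is a finite set of literals, read as their universally quantified disjunction, and $\Box$ is the empty sentence. Thus $A \leftarrow B$ is written as one set, in which the atoms of $B$ are negated. We regard the sign of a literal as part of its predicate symbol.

The letters $p, q$ stand for sentences, $L$ for a literal, and $\theta$ for a substitution. The number of literals of $p$ is $|p|$. Sentences that differ only in the names of their variables are identified.

## 2 Reduction and refinement.

The notions in this section are those of [6, 8], as used in [1].

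### 2.1 Refinement.

∘ The *size* of $p$ is the number of occurrences of predicate symbols, function symbols and variables in $p$, minus the number of distinct variables in $p$.

This is the measure of Reynolds [7]. A sentence of size $n$ has at most $n$ occurrences of predicate and function symbols, and each occurrence of a variable is an argument of one of these. Hence there are finitely many sentences of size $\leq n$, and they can be listed.

∘ A *refinement operator* $\rho$ assigns to each $p$ a set $\rho(p)$ of sentences that are implied by $p$ and have larger size. The members of size $\leq n$ must be computable from $p$ and $n$.

∘ A *$\rho$-chain* is a finite sequence in which every sentence after the first belongs to $\rho$ of its predecessor. The sentences at which $\rho$-chains from $\Box$ end, including $\Box$ itself, form the set $\rho^*$.

∘ $\rho$ is *complete* for a set $S$ of sentences if $\rho^* = S$.

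In [1] the measure of size is left open. Some choice is necessary in order to verify that an operator increases size. The definitions in section 3 do not mention size, however, so our results on the sets $\rho^*$ hold whichever measure is adopted.

### 2.2 Reduction.

∘ $p$ *subsumes* $q$ if $p\theta \subseteq q$ for some $\theta$. In that case $p$ implies $q$. We write $p \sim q$, and call the sentences *equivalent*, if each subsumes the other.

∘ $p$ is *reduced* if it is not equivalent to a proper subset of itself, that is, if there is no $\theta$ with $p\theta \subsetneq p$.

Among the subsets of $p$ that are equivalent to $p$, a minimal one is reduced. Plotkin's theorem [6] states that equivalent reduced sentences are equal up to renaming variables. We may therefore write $red(p)$ for the reduced equivalent of $p$, and take $red(p) \subseteq p$.

## 3 The operators $\rho_0$, $\rho_r$ and $\rho_p$.

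### 3.1 Definitions.

∘ A term or literal is *most general* for $p$ if it consists of a function or predicate symbol applied to $n \geq 0$ distinct variables that do not occur in $p$.

∘ A *step* leads from a sentence $p$ to a sentence $q$ in one of three ways:

1. $q = p\{x/y\}$ and $|q| = |p|$, where $x$ and $y$ are distinct variables of $p$.
2. $q = p\{x/t\}$ and $|q| = |p|$, where $x$ is a variable of $p$ and $t$ is a most general term for $p$.
3. $q = p \cup \{L\}$, where $L \notin p$.

∘ $L'$ is *more general than $L$ with respect to $p$* if $L'\theta = L$ and $p\theta = p$ for some $\theta$. It is *strictly* more general if the converse fails.

**Definition 1** [1, 8] For any sentence $p$, the set $\rho_0'(p)$ consists of the reduced sentences reached from $p$ in one step, with the following restriction on steps of kind 3: $p \cup \{L'\}$ must be non-reduced for every $L'$ strictly more general than $L$ with respect to $p$. Shapiro's $\rho_0$ is $\rho_0'$ restricted to reduced $p$.

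A most general literal for $p$ always meets this restriction. Indeed, with respect to $p$ it is more general than every literal with the same predicate symbol, so no literal is strictly more general than it.

**Definition 2** [1] Let $p$ be reduced.

- $q \in \rho_r(p)$ if $q \in \rho_0'(p_1)$ for some $p_1 \sim p$.
- $q \in \rho_p(p)$ if $q \in \rho_0(p)$, or if $q$ is reduced and is reached from some $p_1 \sim p$ by a step of kind 1 or 2.

Thus $\rho_0(p) \subseteq \rho_p(p) \subseteq \rho_r(p)$, and all three sets contain reduced sentences only.

### 3.2 The operators increase size.

**Lemma 3.1** *$\rho_r$ and $\rho_p$ are refinement operators on the reduced sentences.*

**Proof.** Every step increases size:

1. The number of occurrences is unchanged, and one variable is lost.
2. If $x$ occurs $k \geq 1$ times and $t$ has $n$ arguments, the size grows by $kn - (n-1) = (k-1)n + 1$.
3. The new literal brings a predicate symbol, and at least one occurrence of each new variable.

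Let $p$ be reduced, and let $q$ be reached in one step from $p_1 \sim p$. Then $p$ subsumes $q$. Moreover $p = red(p_1) \subseteq p_1$, so by item 3 we have $size(p) \leq size(p_1) < size(q)$.

To find the refinements of size $\leq n$, it therefore suffices to test the finitely many pairs $p_1, q$ of size $\leq n$. The test is effective: subsumption and reducedness are decidable, and a literal has finitely many generalizations, up to renaming the variables outside $p_1$. $\Box$

## 4 $\rho_0$ is not a complete refinement operator.

The second sentence in the next proof is the counterexample of [1, Lemma 4.5]. The first shows that the same defect arises with unary predicates.

**Theorem 1** *If $\mathcal{L}$ has three unary predicate symbols or a binary one, then $\rho_0$ is not complete for the reduced sentences.*

**Proof.** It suffices to give a reduced $q \neq \Box$ such that every $p$ with a step to $q$ is non-reduced. In both examples $q$ has no function symbols and each variable occurs exactly twice. Hence $p$ arises from $q$ by removing a literal, or by giving different names to the two occurrences of one variable.

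With three unary symbols, take

$$q = \{P(x), Q(x), Q(y), R(y), R(z), P(z)\}.$$

Each variable is determined by its pair of predicate symbols, so $q\theta \subseteq q$ forces $q\theta = q$. In $p$, some variable $u$ occurs only once, in a literal $S(u)$, and there is another literal $S(v)$. Then $p\{u/v\} \subsetneq p$.

With a binary symbol, take

$$q = \{P(v,w), P(w,v), P(x,y), P(y,z), P(z,x)\},$$

two disjoint directed cycles of lengths 2 and 3. A closed walk of length 2 or 3 in $q$ covers the cycle of that length, so again $q\theta \subseteq q$ forces $q\theta = q$. In $p$, one cycle has been opened into a path. Winding this path around the other cycle maps $p$ onto a proper subset of itself. $\Box$

## 5 $\rho_r$ and $\rho_p$ are complete refinement operators.

∘ A variable is a *singleton* in $q$ if it occurs exactly once in $q$.

Below, the terms of a sentence include subterms at every depth, and length is the number of symbol occurrences.

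**Lemma 5.1** *For every reduced $q \neq \Box$ there is a reduced $p$ with $q \in \rho_p(p)$.*

**Proof.** Among the literals and terms of $q$ that are not singletons, let $e$ be a shortest one. The arguments of $e$, if any, are shorter than $e$, so they are singletons. We erase one occurrence of $e$.

*If $e$ is a term,* overwrite that occurrence with a new variable $x$, and call the result $p_1$. Then $q = p_1\{x/e\}$. No literals merge, since $p_1$ has no more literals than $q$. Either $e$ is a variable, which has a second occurrence and so remains in $p_1$, or $e$ is a most general term for $p_1$. This is a step of kind 1 or 2, so $q \in \rho_p(red(p_1))$.

*If $e$ is a literal,* put $p = q \setminus \{e\}$. Then $e$ is a most general literal for $p$, and shares no variable with it. If some $\theta$ on the variables of $p$ gave $p\theta \subsetneq p$, we would have $q\theta = p\theta \cup \{e\} \subsetneq q$. So $p$ is reduced, and $q \in \rho_0(p) \subseteq \rho_p(p)$. $\Box$

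**Theorem 2** *Let $\mathcal{L}$ have finitely many predicate and function symbols, and let size be as in section 2.1. Then $\rho_p$ and $\rho_r$ are complete refinement operators for the reduced sentences of $\mathcal{L}$.*

**Proof.** Both are refinement operators by lemma 3.1, and both produce reduced sentences only. Starting from any reduced $q$, apply lemma 5.1 repeatedly. The size drops each time, so we arrive at $\Box$. In reverse order, the sentences visited form a $\rho_p$-chain from $\Box$ to $q$. This is also a $\rho_r$-chain. $\Box$

**Example.** We apply the rule to the first sentence of theorem 1. Each row starts with the reduced equivalent of the last entry in the row above.

| Sentence | $e$ | After erasing |
|---|---|---|
| $\{P(x),Q(x),Q(y),R(y),R(z),P(z)\}$ | $x$ | $\{P(u),Q(x),Q(y),R(y),R(z),P(z)\}$ |
| $\{Q(y),R(y),R(z),P(z)\}$ | $y$ | $\{Q(u),R(y),R(z),P(z)\}$ |
| $\{Q(u),R(z),P(z)\}$ | $z$ | $\{Q(u),R(v),P(z)\}$ |

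Now all variables are singletons, and the three literals are erased one after another. The first two rows pass through non-reduced sentences, which is what $\rho_0$ forbids.

**Properties.**

The chain to $q$ has at most $size(q)$ steps. Neither erasing nor reducing increases the number of positive literals, so the chain to a Horn sentence consists of Horn sentences.

The proof uses only two kinds of refinement:

- adding a most general literal to the reduced sentence itself;
- substituting for a singleton of an equivalent sentence.

Hence $\rho_p$ remains complete when it is restricted to these. In particular, the generation of literals that are most general *with respect to* a sentence, which $\rho_p$ inherits from $\rho_0$, can be omitted altogether.

## 6 Conclusions.

For languages with finitely many predicate and function symbols, the completeness of $\rho_r$ and $\rho_p$ rests on one fact: a shortest literal or term that is not a singleton has only singletons as arguments. Erasing it undoes a step of $\rho_p$, and induction on Reynolds' size finishes the proof. As in [1], completeness here means derivability from the empty sentence. We have simplified the proof and reduced the set of refinements that it needs, but we make no claim about the cost of generating equivalent sentences.
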